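\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title[Sample Complexity of Interaction Order Estimation]{The Sample Complexity of Interaction Order Estimation in Tensor Ising Models of Bounded Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how many independent samples are needed to determine the interaction order of a tensor Ising model on $N$ spins when all of its couplings are unknown. We assume known constant bounds $p\ge 3$ on the order and $\lambda$ on the width (the total absolute coupling at a spin). The constant $\lambda$ is arbitrary, so every temperature is allowed. If the couplings of highest order have Euclidean norm at least $\eps\in(0,1]$, we show that the minimax sample size is $\min\{N^{p/2}/\eps^2,\,N^2/\eps^4\}$ up to logarithmic factors. At fixed $\eps$, this is about $N^{3/2}$ for three-body interactions and about $N^2$ for every higher order. For $p\ge5$, we find the detection boundary up to constant factors at every sample size. These bounds are information-theoretic. We also prove that every such model is an exact mixture of product measures with bounded fields, and that the exceptional set of temperatures in Mukherjee's order estimation theorem for the Curie-Weiss model is empty.
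\end{abstract}

\maketitle

\section{Introduction}

The Ising model describes binary variables that interact in pairs. Whether pairs are enough for a given data set is a recurring question in its applications, notably in neuroscience \cite{schneidman}. The usual way to allow interactions within larger groups is the tensor Ising model
\begin{equation}\label{model}
\p_H(x):=\frac{e^{H(x)}}{\sum_{y}e^{H(y)}},\qquad H(x):=\sum_{\emptyset\ne S\subseteq[N]}J_S\,\chi_S(x),\qquad x\in\{-1,1\}^N,
\end{equation}
where $\chi_S(x):=\prod_{i\in S}x_i$ and the inverse temperature is absorbed in the couplings $J_S$. The \emph{order} of $H$ is the largest $|S|$ with $J_S\ne0$, and its \emph{width} is $\max_i\sum_{S\ni i}|J_S|$. We write $\cH_p$ for the set of all $H$ of order at most $p$ and width at most $\lambda$, where $\lambda$ is an arbitrary known constant. This class has no restriction on the signs of the couplings or on the underlying hypergraph. It contains the $p$-spin Curie-Weiss model at every inverse temperature $\beta\le\lambda/p$, but not the mean-field spin glasses, whose width grows with $N$.

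The estimation of continuous parameters from one sample of \eqref{model} has a large literature; see \cite{chspin,ghosal,dagan} for order two, and \cite{tensor,cubic} for higher orders. The problem of estimating the order itself was raised by Mukherjee \cite{source}. He treated one sample of the Curie-Weiss model, where he showed that the order cannot be estimated if $\beta$ is unknown, and he noted that the question may be hard for arbitrary tensors. With many samples, the algorithms of \cite{klivans,vuffray} learn the couplings one by one. For instance, the method of \cite{vuffray} estimates the couplings of order $p$ to accuracy $\gamma$ from $O(\gamma^{-4}\log N)$ samples. However, a higher-order effect may be spread over many weak couplings, and for an effect of constant total size this guarantee only gives $O(N^4\log N)$ samples. The work on testing Ising models in \cite{ddk,glp,neykov} assumes that the model is pairwise.

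In this paper, we determine the sample complexity of order estimation over the whole class $\cH_p$, for each fixed $p\ge3$. We measure the strength of the interactions of order $q$ by
$$\|H\|_{(q)}:=\Big(\sum_{|S|=q}J_S^2\Big)^{1/2}.$$
Suppose that the highest order present has strength at least $\eps\in(0,1]$. We show that, up to powers of $\log(N/\eps)$,
\begin{equation}\label{nzero}
n_0:=\min\left\{\frac{N^{p/2}}{\eps^2},\ \frac{N^2}{\eps^4}\right\}
\end{equation}
samples are necessary and sufficient (Corollary \ref{cor}). At fixed $\eps$, three-body interactions can therefore be detected from about $N^{3/2}$ samples, far fewer than the number of unknown pair couplings. From order four onward, the exponent stays at $2$.

This follows from a study of the smallest value of $\|H\|_{(p)}^2$ that $n$ samples can distinguish from the entire class $\cH_{p-1}$. We prove that it is always at least a constant multiple of
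\begin{equation}\label{rate}
r_p(N,n):=\min\left\{N,\ \frac{N}{\sqrt n}\sqrt{\log\left(1+\frac{N^{p-2}}{n}\right)}\right\}
\end{equation}
(Theorem \ref{lower}). This bound is attained up to a constant factor for all $n$ when $p\ge5$. It is attained up to logarithmic factors for all $n$ when $p=4$, and for $n\notin(N,N^{3/2})$ when $p=3$ (Theorem \ref{upper}). The rate \eqref{rate} has the form of the detection rate for a Gaussian vector of dimension $N^p$ whose mean lies in an $\ell_1$-ball of radius $N$ (cf.\ \cite{baraud,ingster}). In these ranges, then, the unknown lower-order couplings and the absence of any mixing condition cost at most logarithmic factors. We make no claim about computational efficiency.

The main difficulty is the bias caused by the lower-order couplings, which in general cannot be estimated consistently in Euclidean norm at these sample sizes. At low temperature, the errors made at different spins can align within a phase and imitate an interaction of higher order. We remove this effect with a preliminary estimator whose error is controlled in fourth moment, at each spin and in every direction. Its analysis uses a structural fact: every model in $\cH_p$ is \emph{exactly} a mixture of product measures with bounded fields (Theorem \ref{mixture}). This fact also gives a one-sample impossibility result, in the spirit of \cite{source}, for every tensor of bounded order and width. Finally, in Section \ref{sec:cw} we solve the open problem stated in \cite{source}.

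Throughout, $p\ge3$, $\lambda>0$ and an error level $\alpha\in(0,1/2)$ are fixed. The positive constants $c$ and $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on these three numbers. We always assume that $N$ exceeds such a constant. Functions on the cube are identified with their multilinear extensions, $\partial_B:=\prod_{i\in B}\partial/\partial x_i$, and $x_S:=(x_i)_{i\in S}$. We put $h_i:=\partial_iH$, so that $|h_i|\le\lambda$ and $\e_H[X_i\mid X_{-i}]=\tanh h_i(X)$.

\section{Impossibility of Estimating the Order from Few Samples}

A test is a possibly randomized function of $n$ independent samples from $\p_H$. Let $\eps_p(N,n)$ be the infimum of all $\eps>0$ for which some test rejects with probability at most $\alpha$ for every $H\in\cH_{p-1}$, and with probability at least $1-\alpha$ for every $H\in\cH_p$ with $\|H\|_{(p)}\ge\eps$.

\begin{theorem}\label{lower}
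For every $n\ge1$, there is a random $H\in\cH_p$ with the following properties. It has only terms of order $p$, involves only the first $\lfloor N/2\rfloor$ spins, and satisfies $\|H\|^2_{(p)}\ge c\,r_p(N,n)$. Moreover, the average of $\p_H^{\otimes n}$ is at total variation distance less than $1-2\alpha$ from the uniform distribution. In particular,
$$\eps_p(N,n)^2\ge c\,r_p(N,n).$$
\end{theorem}

Choose disjoint sets $V_1,\dots,V_p$ of size $M:=\lfloor N/(2p)\rfloor$ among the first $\lfloor N/2\rfloor$ spins. Let $\mathcal E$ be the family of the $M^p$ sets consisting of one element from each $V_j$. For $J\in\mathbb R^{\mathcal E}$, put
$$H_J:=\sum_{S\in\mathcal E}J_S\chi_S,\qquad Z(J):=2^{-N}\sum_xe^{H_J(x)},\qquad m_S(J):=\e_{H_J}\chi_S .$$
The proof of Theorem \ref{lower} needs two bounds on the vector $m(J)\in\mathbb R^{\mathcal E}$.

\begin{lemma}\label{corr}
If $H_J$ has width at most $\lambda_0:=1/(2p)$, then $\|m(J)\|_\infty\le4\|J\|_\infty$ and $\|m(J)\|_2\le C\|J\|_2$.
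\end{lemma}

\begin{proof}
The coefficients of $h_i^k$ in the basis $(\chi_T)$ have $\ell_1$-norm at most $\lambda_0^k$ and $\ell_\infty$-norm at most $\lambda_0^{k-1}\|J\|_\infty$. The Taylor coefficients of $\tanh$ and $\tan$ agree up to sign. Hence the coefficients of $\tanh h_i$ have $\ell_1$-norm at most $\tan\lambda_0\le1/2$ and $\ell_\infty$-norm at most $2\|J\|_\infty$. For $i\in T$, we have $\e\chi_T=\e[\chi_{T\setminus\{i\}}\tanh h_i]$. So $m^*:=\max_{T\ne\emptyset}|\e\chi_T|$ satisfies $m^*\le2\|J\|_\infty+m^*/2$, which gives the first bound.

The Dobrushin influence of spin $j$ on spin $i$ is at most $\sum_{S\ni i,j}|J_S|$, so the influence matrix has row sums at most $1/2$. By \cite{wu}, a measure whose influence matrix has spectral radius $r<1$ satisfies $(1-r)\Var f\le\sum_i\e\Var(f\mid X_{-i})$ for all $f$. Thus $\Var f\le2\sum_i\e(\partial_if)^2$. Next, $\p_{H_J}$ is invariant under flipping all spins in any two of the sets $V_j$. Therefore $\e\,\partial_BH_w=0$ for all $w\in\mathbb R^{\mathcal E}$ and $0<|B|<p$. Applying the variance inequality $p$ times gives $\Var H_w\le C\|w\|_2^2$. In other words, the Hessian of $\log Z$ has bounded operator norm on the segment from $0$ to $J$. Since $m=\nabla\log Z$ and $m(0)=0$, the second bound follows.
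\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We use the second moment method with a sparse prior, as in \cite{ingster}. Put $\lambda_1:=\min\{\lambda,\lambda_0/2\}$. Let $a>0$ and an integer $s\ge1$ satisfy
\begin{equation}\label{feasible}
a\le\lambda_1,\qquad s\le\frac{\lambda_1M}{8pa},\qquad s\le\frac{M^p}{4},
\end{equation}
and put $d:=\lfloor\lambda_1/a\rfloor\ge\lambda_1/(2a)$. We build $J$ in $s$ steps, starting from $0$. Call $S\in\mathcal E$ admissible if it has not been chosen yet and each of its elements lies in fewer than $d$ chosen sets. At each step, we choose a uniform admissible $S$ and a uniform sign $\sigma$, and set $J_S=\sigma a$. At any time, at most $s/d\le M/(4p)$ elements of each $V_j$ lie in $d$ chosen sets. So at least half of $\mathcal E$ is always admissible. The final $H_J$ has width at most $\lambda_1$, and $\|J\|_2^2=sa^2$.

Let $J'$ be an independent copy of $J$. The chi-square divergence between the average of $\p_{H_J}^{\otimes n}$ and the uniform distribution is $\e R(J,J')^n-1$, where
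$$R(J,J'):=\frac{Z(J+J')}{Z(J)Z(J')}.$$
Fix $J'$, and note that $R(0,J')=1$. If $J^\circ$ is the vector built so far, then the next step multiplies $R(J^\circ,J')$ by
$$\frac{1+\sigma u\tanh a}{1+\sigma v\tanh a}\le\exp\{\sigma(u-v)\tanh a+a^2v^2\},\qquad u:=m_S(J^\circ+J'),\quad v:=m_S(J^\circ).$$
Put $y:=na^2$. By Lemma \ref{corr}, $|u|+|v|\le Ca$. So the $n$-th power of this factor, averaged over $\sigma$, is at most
$$\cosh(na|u-v|)\,e^{yv^2}\le1+Cnye^{Cy}(u^2+v^2).$$
By Lemma \ref{corr} again, the average of $u^2+v^2$ over the admissible sets is at most $Csa^2/N^p$. Multiplying these conditional bounds over the $s$ steps, we obtain, for some constant $C_1$,
\begin{equation}\label{second}
\e R(J,J')^n\le\exp\left\{C_1s^2y^2e^{C_1y}/N^p\right\}.
\end{equation}

Let $Q:=N^{p-2}/n$, and let $c_1$ be a small constant. If $Q\le1$, take $y=1$ and $s=\lfloor c_1N^{p/2}\rfloor$. If $Q>1$, take
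$$y=\min\left\{\lambda_1^2n,\ \frac{\log(1+Q)}{C_1+1}\right\},\qquad s=\lfloor c_1N/a\rfloor,$$
and note that $ye^{C_1y}\le2Q$. In both cases, $a=\sqrt{y/n}\le\lambda_1$, $s\le c_1N/a$, $s\le CN^{p/2}$, and the exponent in \eqref{second} is at most $Cc_1^2$. For small $c_1$, therefore, \eqref{feasible} holds and the total variation distance is less than $1-2\alpha$. In both cases we also have $sa^2\ge c\,r_p(N,n)$.
\end{proof}

For a single sample, there is an impossibility result that applies to each individual model. Put $\lambda':=2^{p-1}\lambda+\frac12\log3$. For $z\in\{-1,1\}^N$, let $\mathbb Q_z(x)\propto\exp\{\lambda'\sum_iz_ix_i\}$.

\begin{theorem}\label{mixture}
For every $H\in\cH_p$, there is a probability measure $\pi$ on $\{-1,1\}^N$ such that $\p_H=\sum_z\pi(z)\mathbb Q_z$.
\end{theorem}

\begin{proof}
Put $\rho:=\tanh\lambda'$ and $\eta:=(1-\rho)/(1+\rho)=\frac13e^{-2^p\lambda}$. Let $\pi(z)$ be the value of the multilinear extension of $\p_H$ at $z/\rho$. As a function of $z$, $\mathbb Q_z(x)$ is the product measure with mean $\rho x$. So multilinearity gives $\sum_z\pi(z)\mathbb Q_z(x)=\p_H(x)$, and summing over $x$ gives $\sum_z\pi(z)=1$. It remains to prove that $\pi>0$.

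Write $z^A$ for $z$ with the coordinates in $A$ flipped. For $V\subseteq[N]$, put
$$\Lambda_V(z):=\sum_{A\subseteq V}(-\eta)^{|A|}e^{H(z^A)},\qquad\langle f\rangle_{V,z}:=\frac{1}{\Lambda_V(z)}\sum_{A\subseteq V}(-\eta)^{|A|}e^{H(z^A)}f(z^A).$$
Then $\pi(z)=\sum_x\p_H(x)\prod_i(1+x_iz_i/\rho)/2$ is a positive multiple of $\Lambda_{[N]}(z)$. We prove by induction on $|V|$ that
$$\Lambda_V(z)>0\quad\text{and}\quad|\langle\chi_T\rangle_{V,z}|\le2^{|T|}\qquad\text{for all }z\text{ and }T.$$
This is clear for $V=\emptyset$. Take any $i\in V$, and put $W:=V\setminus\{i\}$ and $z':=z^{\{i\}}$. The norm $\|\sum_Tc_T\chi_T\|:=\sum_T2^{|T|}|c_T|$ is submultiplicative, $\|h_i\|\le2^{p-1}\lambda$, and $|\langle f\rangle_{W,z}|\le\|f\|$ by the induction hypothesis. Hence
$$0<u:=\eta\,\frac{\Lambda_W(z')}{\Lambda_W(z)}=\eta\,\langle e^{-2z_ih_i}\rangle_{W,z}\le\eta\,e^{2^p\lambda}=\frac13,$$
and so $\Lambda_V(z)=(1-u)\Lambda_W(z)>0$. If $T\cap V=\emptyset$, then $|\langle\chi_T\rangle_{V,z}|=1$. Otherwise, choosing $i\in T\cap V$, we get
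$$|\langle\chi_T\rangle_{V,z}|=\frac{|\langle\chi_{T\setminus\{i\}}\rangle_{W,z}+u\langle\chi_{T\setminus\{i\}}\rangle_{W,z'}|}{1-u}\le2^{|T|-1}\,\frac{1+u}{1-u}\le2^{|T|}.$$
This completes the induction.
\end{proof}

\begin{remark}
Suppose that a one-sample test has level $\alpha$ under all models of independent spins with fields $\pm\lambda'$. By Theorem \ref{mixture}, its power is at most $\alpha$ against \emph{every} $H\in\cH_p$, even if the test is designed for that $H$. Note that the null models here have width $\lambda'>\lambda$.

The induction above is of Kirkwood-Salsburg type, as in the theory of lattice gases at small activity \cite{gallavotti}. Approximate decompositions into product measures are known for mean-field models \cite{eldan}, and exact decompositions into product states are known for quantum systems at high temperature \cite{bakshi}.
\end{remark}

\section{Estimation of the Order when the Tensor is Unknown}

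We now show that the lower bound of Theorem \ref{lower} can be attained.

\begin{theorem}\label{upper}
Let $\lambda>0$ be arbitrary, and let $n\ge1$.
\begin{enumerate}
\item[(a)] If $p\ge5$, then $\eps_p(N,n)^2\le C\,r_p(N,n)$.
\item[(b)] If $p=4$, or if $p=3$ and $n\notin(N,N^{3/2})$, then $\eps_p(N,n)^2\le C\,r_p(N,n)\log^{14}(nN)$.
\end{enumerate}
\end{theorem}

The test is built in two stages, the first of which is a preliminary estimator of $H$. Put
$$\ell:=\log(nN),\qquad\tau:=\sqrt{\frac{\log N}{n}},\qquad\delta:=\frac{\ell^7}{n},\qquad\Psi(t):=\min\{t^2,t^4\}.$$

\begin{prop}\label{pilot}
There is a randomized estimator $\hat H\in\cH_p$, based on $2n$ samples, such that for every $H\in\cH_p$, with probability at least $1-C/\log N$, the error $e:=\nabla(H-\hat H)$ satisfies
\begin{equation}\label{guar}
\max_i\e\,e_i(X)^2\le C\tau,\qquad\max_i\e\,e_i(X)^4\le C\delta,\qquad\sup_{\|v\|_2=1}\e\,\Psi(\langle v,e(X)\rangle)\le CN\delta .
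\end{equation}
Here $\hat H$ is held fixed, and the expectations are over a fresh $X\sim\p_H$.
\end{prop}

The proof is given in Appendix \ref{apA}. The first bound in \eqref{guar} is the usual rate for regression over an $\ell_1$-ball. It allows a phase of probability $\tau$ in which all local fields are wrong, and such a phase could overwhelm the signal. The other two bounds limit errors of this kind.

The second stage corrects the coefficients $\hat J_S$ of $\hat H$. For $|S|=p$, define the score
$$\phi_S(x):=\frac{2^{-p}\chi_S(x)}{\p_{\hat H}(x_S\mid x_{S^c})}.$$
It is bounded by a constant, and has conditional mean zero given $X_{S^c}$ if $\hat H=H$. Dividing by the fitted Gibbs factor is the idea behind interaction screening \cite{vuffray}. We apply it to $p$ spins at once, and use the result for a one-step bias correction, as is done with other scores in high-dimensional regression (see, for example, \cite{macaili}).

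\begin{prop}\label{scores}
Let $H,\hat H\in\cH_p$ satisfy \eqref{guar}. Put $b_S:=\hat J_S+\e_H\phi_S-J_S$ for $|S|=p$, and let $\Gamma$ be the covariance matrix of $(\phi_S)_{|S|=p}$ under $\p_H$. Then
$$\|b\|_\infty\le C\tau,\qquad\|\Gamma\|_F\le CN^{p/2}(1+N^{p/2}\delta),$$
where $\|\cdot\|_F$ is the Frobenius norm, and
$$\|b\|_2^2\le\begin{cases}C(N^2\tau^2+N^p\delta^2)&\text{if }p\ge4,\\ C(N^{3/2}\delta+N^3\delta^2)&\text{if }p=3.\end{cases}$$
\end{prop}

The proof is given in Appendix \ref{apB}. With these two propositions, we can use a thresholded quadratic statistic of the kind known from sparse Gaussian sequence models \cite{collier}.

\begin{proof}[Proof of Theorem \ref{upper}]
Let $J:=(J_S)_{|S|=p}$. Then $J=0$ under the null hypothesis, $\|J\|_1\le\lambda N$, and $\|J\|_2^2\le\lambda^2N$. In particular $\eps_p^2\le\lambda^2N$, which settles the case $n<5$. Otherwise, we split the data into five batches of equal size. We again call this size $n$, which affects only the constants.

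The first two batches give $\hat H$. We condition on $\hat H$ and assume \eqref{guar}. For $k=1,2,3$, let $\hat\theta^{(k)}_S$ be $\hat J_S$ plus the average of $\phi_S$ over the $k$-th remaining batch. The three vectors $\hat\theta^{(k)}$ are independent, with mean $\theta:=J+b$ and covariance $\Gamma/n$. By Hoeffding's inequality,
\begin{equation}\label{hoeff}
\p\big(|\hat\theta_S^{(1)}-\theta_S|\ge t/2\big)\le2e^{-cnt^2}\qquad\text{for all }t\ge0.
\end{equation}

\emph{Small samples.} By \eqref{hoeff} and Proposition \ref{scores}, $\|\hat\theta^{(1)}-J\|_\infty\le C\tau$ with probability at least $1-1/N$. Since $\|J\|_2^2\le\lambda N\|J\|_\infty$, rejecting when $\|\hat\theta^{(1)}\|_\infty>C\tau$ shows that for all $p\ge3$ and all $n$,
\begin{equation}\label{maxtest}
\eps_p^2\le C\min\{N,N\tau\}.
\end{equation}
This proves (a) for $n\le N^{p-9/4}$, and (b) for $n\le N^{p-2}$.

\emph{Large samples.} For a threshold $t\ge0$, put
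$$\mathcal S:=\{S:|\hat\theta_S^{(1)}|\ge t\},\qquad U:=\sum_{S\in\mathcal S}\hat\theta^{(2)}_S\hat\theta^{(3)}_S,\qquad\mu:=\sum_{S\in\mathcal S}\theta_S^2,\qquad G^2:=\frac1{n^2}\sum_{S,S'\in\mathcal S}\Gamma_{SS'}^2 .$$
Given $\mathcal S$, the statistic $U$ has mean $\mu$ and variance at most $2\mu G+G^2$. By Chebyshev's inequality, with probability at least $1-\alpha/4$,
\begin{equation}\label{cheb}
|U-\mu|\le\mu/2+CG.
\end{equation}
Take $t=0$, so that $\mu=\|J+b\|_2^2$ and $G=\|\Gamma\|_F/n$. Rejecting for large $U$ and using Proposition \ref{scores}, we get for all $n$,
\begin{equation}\label{quadtest}
\eps_p^2\le\begin{cases}C(N^{p/2}/n+N^2\tau^2+N^p\delta^2)&\text{if }p\ge4,\\ C(N^{3/2}\delta+N^3\delta^2)&\text{if }p=3.\end{cases}
\end{equation}
For $n\ge N^{p-2}$ we have $r_p\asymp N^{p/2}/n$. If $p\in\{3,4\}$ and $n\ge N^{p/2}$, then \eqref{quadtest} is at most $C\ell^{14}N^{p/2}/n$, which completes (b). If $p\ge5$ and $n\ge N^{p-2}$, then $N^{p/2}\ell^{14}\le Cn$, and \eqref{quadtest} is at most $CN^{p/2}/n$.

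\emph{The transition.} It remains to treat $p\ge5$ and $N^{p-9/4}\le n\le N^{p-2}$. Here Proposition \ref{scores} gives
$$\|\Gamma\|_F^2\le CN^p,\qquad\|b\|_2^2\le CN/\sqrt n\le Cr_p,$$
because $p-\frac94>\frac p2$ and $\frac32(p-\frac94)>p-1$. Take $t:=Kr_p/N$ for a large constant $K$, so that
$$nt^2=K^2\log(1+N^{p-2}/n)\ge K^2\log2,\qquad e^{-cnt^2}\le n/N^{p-2}.$$
At most $4\|\theta\|_2^2/t^2$ sets have $|\theta_S|>t/2$. By \eqref{hoeff}, every other set belongs to $\mathcal S$ with probability at most $2e^{-cnt^2}$. Since the entries of $\Gamma$ are bounded,
$$\e G^2\le\frac{C}{n^2}\left(N^pe^{-cnt^2}+\frac{\|\theta\|_2^4}{t^4}\right)\le C\left(\frac{N^2}{n}+\frac{\|\theta\|_2^4}{K^4}\right).$$
So $G\le C(r_p+K^{-2}\|\theta\|_2^2)$ with probability at least $1-\alpha/4$, where $C$ does not depend on $K$.

If $|\theta_S|\le2t$, then $\theta_S^2=\theta_S(J_S+b_S)$ implies $\theta_S^2\le4t|J_S|+b_S^2$. If $|\theta_S|>2t$, then $\p(S\notin\mathcal S)\le2e^{-cK^2\log2}$. For large $K$, Markov's inequality therefore gives, with probability at least $1-\alpha/4$,
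$$\mu\ge\tfrac12\|\theta\|_2^2-4\lambda Nt-\|b\|_2^2.$$
Fixing $K$ large enough and using \eqref{cheb}, we obtain
$$\tfrac18\|\theta\|_2^2-Cr_p\le U\le2\|\theta\|_2^2+Cr_p .$$
The total failure probability, including that of \eqref{guar}, is at most $\alpha$. Since $\|\theta-J\|_2^2\le Cr_p$, the test that rejects when $U$ exceeds a large multiple of $r_p$ completes the proof of (a).
\end{proof}

We can now return to estimation. For $\eps\in(0,1]$, consider all $H\in\cH_p$ whose order $q$ is at least $2$ and satisfies $\|H\|_{(q)}\ge\eps$. Let $n^*$ be the least sample size for which some estimator returns the order of every such $H$ with probability at least $1-\alpha$.

\begin{corollary}\label{cor}
For all $p\ge3$, $\lambda>0$ and $\eps\in(0,1]$, with $n_0$ as in \eqref{nzero},
$$c\,n_0\le n^*\le C\,n_0\log^{30}(N/\eps).$$
If $p\ge5$ and $\eps$ is fixed, then $n^*\asymp N^2\log N$ as $N\to\infty$, with constants depending also on $\eps$.
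\end{corollary}

\begin{proof}
For $q=3,\dots,p$, run the test of $\cH_{q-1}$ within $\cH_q$ at error level $\alpha/p$. Output the largest $q$ whose test rejects, and output $2$ if there is none. This estimator succeeds once $\eps_q(N,n)<\eps$ at that level for all these $q$. Put $L:=\log(N/\eps)$ and $n:=\lceil n_0L^{30}\rceil$. Then $n\ge N^{3/2}$, $\log(nN)\le CL$, and
$$r_q\le r_p\le\min\{N^{p/2}/n,\ CN\sqrt{L/n}\}\le C\eps^2L^{-29/2}.$$
So Theorem \ref{upper} gives the upper bound. Also, \eqref{maxtest} gives $n^*\le CN^2\eps^{-4}\log N$.

For the lower bounds, let $H_0$ consist of $\lfloor N/4\rfloor$ disjoint pairs with coupling $\lambda$, placed on the spins not used in Theorem \ref{lower}. Then $H_0$ has order $2$ and $\|H_0\|_{(2)}\ge1$. For the random $H$ of that theorem, $H_0+H$ has order $p$ and cannot be distinguished from $H_0$ with both errors at most $\alpha$. So $n<n^*$ whenever $c\,r_p(N,n)\ge\eps^2$. Since $r_p\ge c\min\{N,N/\sqrt n,N^{p/2}/n\}$, this holds for $n\le c'n_0$ with a small constant $c'$. By \eqref{rate}, if $p\ge5$, it also holds for $n\le c'N^2\log N$.
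\end{proof}

The range excluded from Theorem \ref{upper} concerns three-body interactions of strength larger than a constant, and does not affect Corollary \ref{cor}. For $N<n<N^{3/2}$, Theorem \ref{lower}, \eqref{maxtest} and \eqref{quadtest} give only
$$cN^{3/2}/n\le\eps_3(N,n)^2\le C\min\{N/\sqrt n,\ N^3/n^2\}\log^{14}N .$$

\noindent\textbf{Open Problem:} Is the lower bound sharp in this range for every $\lambda$?

\section{The Curie-Weiss Model when $\beta$ is Known}\label{sec:cw}

For the Curie-Weiss model of order $q$ at inverse temperature $\beta$, put
$$F_{\beta,q}(m):=\beta m^q-\tfrac12\{(1+m)\log(1+m)+(1-m)\log(1-m)\}.$$
Mukherjee \cite{source} proved that when $\beta$ is known and exceeds the critical value $\beta^*(q)$, the order can be estimated consistently from one sample, unless two different orders give the same positive maximizer of this function. He showed that this can happen only for $\beta$ in a countable set $\Xi_0$, and asked for a description of that set.

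\begin{prop}
If $q>k\ge2$ are integers and $\beta>0$, then $F_{\beta,k}$ and $F_{\beta,q}$ have no common local maximizer in $(0,1)$. Hence $\Xi_0=\emptyset$.
\end{prop}

\begin{proof}
At a common local maximizer $m$, we have $\beta km^{k-1}=\beta qm^{q-1}=\tanh^{-1}m\ge m$. Thus
$$m^{q-k}=\frac kq=\prod_{j=k+1}^q\Big(1-\frac1j\Big)\le\Big(1-\frac1q\Big)^{q-k},$$
so $m\le1-1/q$. Since $q\ge3$, this gives $(q-1)(1-m^2)\ge(q-1)(2q-1)/q^2>1$. But then
$$F_{\beta,q}''(m)=\beta q(q-1)m^{q-2}-\frac1{1-m^2}\ge q-1-\frac1{1-m^2}>0,$$
which is impossible at a local maximizer.
\end{proof}

\appendix

\section{Proof of Proposition \ref{pilot}}\label{apA}

We begin with two inequalities that hold at every temperature. We will often use that $\Psi(a+b)\le16(\Psi(a)+\Psi(b))$.

If $\e[Y\mid X]=0$, then expanding the fourth power and using H\"older's inequality gives $\|X+Y\|_{L^4}^2\le\|X\|_{L^4}^2+4\|Y\|_{L^4}^2$. By induction, independent centered variables $\zeta_j$ with $\|\zeta_j\|_{L^4}\le\sigma$ satisfy the standard bound
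\begin{equation}\label{hyper}
\Big\|\sum_Bc_B\prod_{j\in B}\zeta_j\Big\|_{L^4}^2\le\sum_B(4\sigma^2)^{|B|}c_B^2 .
\end{equation}
For a multilinear polynomial $g$, put $Dg:=(\sum_{B\subseteq[N]}(\partial_Bg)^2)^{1/2}$. The sum includes $B=\emptyset$.

\begin{lemma}\label{markov}
Let $H\in\cH_p$, and let $g$ have degree at most $p$. Then under $\p_H$,
$$\e(Dg)^2\le C\,\e g^2,\qquad\e(Dg)^4\le C\,\e g^4,\qquad\e\Psi(Dg)\le C\,\e\Psi(g).$$
\end{lemma}

\begin{proof}
By Theorem \ref{mixture}, it suffices to prove this under $\mathbb Q_z$, which has mean $\rho z$ with $\rho=\tanh\lambda'$. Write $g=\sum_Bc_B\prod_{j\in B}(x_j-\rho z_j)$ and $s^2:=\sum_Bc_B^2$. By orthogonality, $\e g^2\ge(1-\rho^2)^ps^2$. By \eqref{hyper},
$$\|g\|_{L^4}^2\le\|Dg\|_{L^4}^2\le\sum_B\|\partial_Bg\|_{L^4}^2\le Cs^2 .$$
This gives the first two claims, and also $\e\Psi(Dg)\le C\Psi(s)$. By the Paley-Zygmund inequality, $|g|\ge cs$ with probability at least $c$. Hence $\e\Psi(g)\ge c\Psi(s)$.
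\end{proof}

The next lemma follows Chatterjee's argument for concentration \cite{stein}.

\begin{lemma}\label{subg}
Let $H,\tilde H\in\cH_p$, $\tilde h_i:=\partial_i\tilde H$, and $\xi_i:=\cosh^2(\tilde h_i)(x_i-\tanh h_i)$. If $v\in\mathbb R^N$ is supported on $I$, then $\e_H[e^{\langle v,\xi\rangle}\mid X_{I^c}]\le e^{C\|v\|_2^2}$.
\end{lemma}

\begin{proof}
Put $f:=\langle v,\xi\rangle$ and $a_{ij}:=\sum_{S\ni i,j}(|J_S|+|\tilde J_S|)$. Flipping $x_j$ changes $f$ by at most $u_j:=C(|v_j|+\sum_ia_{ij}|v_i|)$. The symmetric matrix $(a_{ij})$ has bounded row sums, so $\|u\|_2\le C\|v\|_2$. Given $X_{-j}$, the variable $\xi_j$ is centered, and both values of $X_j$ have probability at least $c$. Hence, for $s\ge0$,
$$\big|\e[\xi_je^{sf}\mid X_{-j}]\big|\le C|\partial_je^{sf}|\le Csu_j\,\e[e^{sf}\mid X_{-j}].$$
Therefore $m(s):=\e[e^{sf}\mid X_{I^c}]$ satisfies $m'(s)\le Cs\sum_{j\in I}|v_j|u_j\,m(s)\le Cs\|v\|_2^2\,m(s)$. Integrating over $[0,1]$ completes the proof.
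\end{proof}

We also need a lemma on empirical processes. Let $Z^1,\dots,Z^n$ be independent with law $P$ on a finite set, and let $P_n$ be their empirical measure. Let $\mathcal F$ be a set of at most $N^C$ functions with values in $[-1,1]$, and let $1\le R\le nN$. Denote by $\mathcal W$ the convex hull of $\pm R\mathcal F$, and by $\mathcal T$ the set of integer powers of $2$ in $[1/n,R]$. For $t\in\mathcal T$, let $\mathcal N_t$ consist of all averages of $\lceil8R^2t^{-2}\log(8n)\rceil$ elements of $\pm R\mathcal F$. Then
$$|\mathcal T|\le C\ell,\qquad\log|\mathcal N_t|\le CR^2\ell^2/t^2 .$$
With the convention $0/0=0$, define the data-dependent seminorm
$$\|f\|_*:=\max_{t\in\mathcal T,\ g\in\mathcal N_t}\frac{|P_n[f\,\one\{g>t\}]|}{\sqrt{(1+t^{-2})P_n(g>t)}}\ \le\ (P_nf^2)^{1/2}.$$

\begin{lemma}\label{emp}
The following statements hold.
\begin{enumerate}
\item[(a)] With probability at least $1-N^{-2}$, for all $g\in\mathcal W$, each of $P\Psi(g)$ and $P_n\Psi(g)$ is at most $C$ times the other plus $CR^2\ell^3/n$.
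\item[(b)] If $g\in\mathcal W$, and $f,f_0$ are any functions with $f_0g\ge c_0g^2$, where $c_0:=\cosh^{-2}\lambda$, then
$$P_n\Psi(g)\le C\ell\big(\|f\|_*^2+P_n\Psi(f-f_0)+1/n\big).$$
\item[(c)] Suppose that, given a $\sigma$-field that determines the values of all members of $\mathcal F$ at all sample points, the variables $f(Z^a)$ are independent and $\e e^{sf(Z^a)}\le e^{\sigma^2s^2}$ for all real $s$. Then for $u>0$, we have $\|f\|_*^2\le C\sigma^2(R^2\ell^2+u)/n$ with probability at least $1-e^{-u}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Maurey's sampling argument \cite{pisier}. Write $g\in\mathcal W$ as the mean of a random element of $\pm R\mathcal F$, and let $g'\in\mathcal N_t$ be an average of independent copies of that element. By Hoeffding's inequality, $|g-g'|>t/2$ at a given point with probability at most $1/(4n)$. So there is a $g'\in\mathcal N_t$ with
\begin{equation}\label{approx}
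|g-g'|\le t/2\ \text{ at all sample points},\qquad P(|g-g'|>t/2)\le1/n.
\end{equation}
Since $4\Psi(t)\le\Psi(2t)\le16\Psi(t)$, we also have, for $|y|\le R$,
\begin{equation}\label{dyadic}
\Psi(y)\le\frac Cn+C\sum_{t\in\mathcal T}\Psi(t)\one\{|y|>2t\},\qquad\sum_{t\in\mathcal T}\Psi(t)\one\{|y|>t/2\}\le C\Psi(y).
\end{equation}

(a) Apply the multiplicative Chernoff bounds to all sets $A=\{|g'|>t\}$ with $t\in\mathcal T$ and $g'\in\mathcal N_t$. With probability at least $1-N^{-2}$, for all these sets, each of $P(A)$ and $P_n(A)$ is at most twice the other plus $CR^2\ell^2/(nt^2)$. By \eqref{approx},
$$P(|g|>2t)\le2P_n(|g|>t/2)+CR^2\ell^2/(nt^2),$$
and the same holds with $P$ and $P_n$ interchanged. Now multiply by $\Psi(t)\le t^2$, sum over $t$, and use \eqref{dyadic}.

(b) Take $g'$ as in \eqref{approx}, and put $A:=\{g'>t\}$. The set $A$ contains every sample point where $g>2t$, and $f_0\ge c_0t/2$ at the sample points in $A$. Since $\Psi(y)/y$ is increasing, $y\le c_0t/4+Ct\Psi(y)/\Psi(t)$ for all $y\ge0$. Applying this to $y=|f-f_0|$ and integrating over $A$, we get
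$$\frac{c_0t}{4}P_n(A)\le\|f\|_*\sqrt{(1+t^{-2})P_n(A)}+\frac{Ct}{\Psi(t)}P_n\Psi(f-f_0).$$
As $\Psi(t)(t^{-2}+t^{-4})\le2$, it follows that
$$\Psi(t)P_n(g>2t)\le C\big(\|f\|_*^2+P_n\Psi(f-f_0)\big).$$
The same argument applies to $(-g,-f,-f_0)$. Now sum over $t$ and use \eqref{dyadic}.

(c) For $A=\{g>t\}$ with $g\in\mathcal N_t$, we have $|P_n[f\one_A]|>2\sigma\sqrt{yP_n(A)/n}$ with conditional probability at most $2e^{-y}$. Take $y=u+\log(2|\mathcal T||\mathcal N_t|)\le C(1+t^{-2})(R^2\ell^2+u)$, and use a union bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pilot}]
\emph{Step 1: a confidence set.} We use the first $n$ samples. For each $i$, let $\mathcal F_i:=\{\chi_T:i\notin T,\ |T|<p\}$, and let $\|\cdot\|_{*,i}$ be the seminorm associated with $\mathcal F_i$ and $R=1+2\lambda$. For a large constant $C_2$, let $\mathcal C$ be the compact set of all $H'\in\cH_p$ such that, for every $i$,
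$$\max_{\chi\in\mathcal F_i}\big|P_n[(x_i-\tanh\partial_iH')\chi]\big|\le C_2\tau,\qquad\|x_i-\tanh\partial_iH'\|_{*,i}\le C_2\ell/\sqrt n .$$
Given all coordinates other than $i$, the true residuals $X_i^a-\tanh h_i(X^a)$ are independent, centered and bounded. So Hoeffding's inequality and Lemma \ref{emp}(c) show that $H\in\mathcal C$ with probability at least $1-C/N$. Up to another event of probability $C/N$, the conclusion of Lemma \ref{emp}(a) holds for every $i$, and $|(P-P_n)\chi_T|\le C\tau$ for all $|T|\le2p$. Assume all of this.

For $H'\in\mathcal C$, put $g:=h_i-\partial_iH'$ and $f:=\tanh h_i-\tanh\partial_iH'$. Then $fg\ge c_0g^2$, and the coefficients of $g$ have $\ell_1$-norm at most $2\lambda$. The first constraint, applied to both $H$ and $H'$, gives $c_0P_ng^2\le P_n[fg]\le C\tau$. Hence $Pg^2\le C\tau$. The second constraint gives $\|f\|_{*,i}\le C\ell/\sqrt n$. Hence Lemma \ref{emp}(a) and (b), with $f_0=f$, give
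\begin{equation}\label{four}
Pg^4\le CP\Psi(g)\le C\ell^3/n .
\end{equation}
So every member of $\mathcal C$ satisfies the first two bounds in \eqref{guar}. It remains to select one that satisfies the third. (If $\mathcal C$ is empty, we put $\hat H=0$.)

\emph{Step 2: the selection.} Condition on the first $n$ samples, and fix any $\tilde H\in\mathcal C$. With $\xi$ as in Lemma \ref{subg}, the observable functions
$$Y_i:=\tilde h_i+\cosh^2(\tilde h_i)(x_i-\tanh\tilde h_i)$$
satisfy $Y_i=h_i+q_i+\xi_i$, where $|q_i|\le C(h_i-\tilde h_i)^2$ by Taylor's theorem. By \eqref{four}, $P\|q\|_2^2\le CN\ell^3/n$.

To keep the noise centered, we read the responses on a small random set of spins and evaluate the test functions on its complement. (Conditioning on the complement of a random set is also used in \cite{dagan}, for a different purpose.) Let $\kappa:=c_2/\ell\le1/2$. The small constant $c_2$ is chosen at the end, and until then the constants $C$ do not depend on it. Attach to each of the remaining $n$ samples an independent vector $\omega\in\{0,1\}^N$ with independent Bernoulli$(\kappa)$ coordinates. From now on, $P$ and $P_n$ refer to the pairs $(X,\omega)$. For a unit vector $v$ and a vector-valued function $u$, put
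$$[u]_v(x,\omega):=\frac1\kappa\sum_iv_i\omega_iu_i(x),\qquad x_j^\omega:=\frac{(1-\omega_j)x_j}{1-\kappa}.$$
Let $\|\cdot\|_*$ be the seminorm associated with
$$\mathcal F:=\Big\{\prod_{j\in T}(1-\omega_j)x_j:|T|<p\Big\},\qquad R:=(1+2^p\lambda)\sqrt N .$$
We define $\hat H$ to be a minimizer of $\sup_{\|v\|_2=1}\|[Y-\nabla H']_v\|_*$ over $H'\in\mathcal C$. Since $H\in\mathcal C$ and $Y-\nabla H=q+\xi$, the triangle inequality gives
\begin{equation}\label{tri}
\sup_v\|[e]_v\|_*\le2\sup_v\|[q]_v\|_*+2\sup_v\|[\xi]_v\|_* .
\end{equation}
By Markov's inequality, with probability at least $1-C/\ell$,
$$\sup_v\|[q]_v\|_*^2\le\kappa^{-2}P_n\|q\|_2^2\le\kappa^{-2}N\ell^4/n.$$
Next, condition in each sample on $\omega$ and on the spins with $\omega_j=0$. By Lemma \ref{subg}, Lemma \ref{emp}(c) applies to $[\xi]_v$ with $\sigma^2=C\kappa^{-2}$. We use it with $u=2N$ on a $\frac12$-net of the unit sphere with at most $5^N$ points. Since $v\mapsto\|[\xi]_v\|_*$ is a seminorm, we get
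$$\sup_v\|[\xi]_v\|_*^2\le C\kappa^{-2}N\ell^2/n$$
with probability at least $1-e^{-cN}$.

Fix a unit vector $v$, and put
$$f:=[e]_v,\qquad g:=\langle v,e(x^\omega)\rangle,\qquad g_0:=\langle v,e(x)\rangle .$$
By \eqref{tri}, $\|f\|_*^2\le C\kappa^{-2}N\ell^4/n$. The function $g$ lies in $\mathcal W$. The function $f-g$ lies in the analogous set of radius $C\sqrt N/\kappa$, formed from $\mathcal F$ together with the functions $\omega_i\chi_T$, $|T|<p$. We apply Lemma \ref{emp}(b) with $f_0=g$, and Lemma \ref{emp}(a) to both sets. Outside a further event of probability $2N^{-2}$, this gives, simultaneously for all $v$,
\begin{equation}\label{almost}
P\Psi(g)\le C\kappa^{-2}N\ell^5/n+C\ell\,P\Psi(f-g).
\end{equation}

\emph{Step 3: removing the randomization.} Fix $x$. By Taylor's formula,
$$g-g_0=\sum_{B\ne\emptyset}\partial_Bg_0(x)\prod_{j\in B}(x_j^\omega-x_j).$$
The variables $x_j^\omega-x_j$ are independent and centered, with second and fourth moments at most $2\kappa$. By orthogonality and \eqref{hyper}, $\e_\omega|g-g_0|^k\le C\kappa(Dg_0)^k$ for $k=2,4$. Hence, by Lemma \ref{markov},
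$$P\Psi(g-g_0)\le C\kappa\,P\Psi(Dg_0)\le C\kappa\,P\Psi(g_0).$$
Also, $f-g_0=\sum_iv_ie_i(x)(\omega_i/\kappa-1)$. So \eqref{hyper}, Jensen's inequality and \eqref{four} give
$$P\Psi(f-g_0)\le P(f-g_0)^4\le C\kappa^{-3}\sum_iv_i^2Pe_i^4\le C\kappa^{-3}\ell^3/n .$$
Combining these two bounds with \eqref{almost}, we obtain
$$P\Psi(g_0)\le C\ell\kappa\,P\Psi(g_0)+C\kappa^{-2}N\ell^5/n+C\kappa^{-3}\ell^4/n .$$
Now choose $c_2$ so that $C\ell\kappa\le1/2$. Then $P\Psi(g_0)\le CN\ell^7/n$, which is the third bound in \eqref{guar}.
\end{proof}

\section{Proof of Proposition \ref{scores}}\label{apB}

Put $\Delta:=H-\hat H$, and let $X,X'$ be independent samples from $\p_H$. Define
$$W:=\Big(\sum_{B\ne\emptyset}(\partial_B\Delta)^2\Big)^{1/2}.$$
We have $(De_i)^2=\sum_{B\ni i}(\partial_B\Delta)^2\le C$, and hence $W^2\le\sum_i(De_i)^2\le CN$. By Lemma \ref{markov} and \eqref{guar},
\begin{equation}\label{local}
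\e(De_i)^2\le C\tau,\qquad\e(De_i)^4\le C\delta,
\end{equation}
and therefore
\begin{equation}\label{Wmom}
\e W^2\le CN\tau,\qquad\e W^k\le CN^{k/2}\delta\quad\text{for }4\le k\le2p.
\end{equation}

\emph{Step 1: an expansion of the bias.} Fix $S$ with $|S|=p$, and fix $x_{S^c}$. As a function of $x_S$, write $\Delta=\sum_{B\subseteq S}d_B\chi_B$. Then $d_S=J_S-\hat J_S$. For $B\ne\emptyset$, we have $|d_B|\le2\lambda$, and Taylor's formula gives
\begin{equation}\label{taylor}
|d_B-\partial_B\Delta(x)|\le\sum_{B\subsetneq B'\subseteq S}|\partial_{B'}\Delta(x)| .
\end{equation}
The ratio of the conditional laws of $X_S$ under $\p_H$ and $\p_{\hat H}$ is
$$w\prod_{\emptyset\ne B\subseteq S}(1+\chi_B\tanh d_B),$$
where the normalizing factor satisfies $w=1+O(\max_{B\ne\emptyset}|d_B|)$. By the definition of $\phi_S$, its conditional mean is the coefficient of $\chi_S$ in this ratio. That is,
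\begin{equation}\label{expand}
\e_H[\phi_S\mid X_{S^c}=x_{S^c}]=w\sum_{\mathcal B}\prod_{B\in\mathcal B}\tanh d_B,
\end{equation}
where $\mathcal B$ ranges over the families of nonempty subsets of $S$ whose symmetric difference is $S$.

The family $\{S\}$ contributes $d_S+O(|d_S|\max_{B\ne\emptyset}|d_B|)$. Every other family covers $S$ and has at least two members. Discarding bounded factors, we may keep between $2$ and $p$ members that still cover $S$. By \eqref{taylor},
$$|b_S|\le C\sum_{k=2}^p\ \sum_{B_1\cup\dots\cup B_k=S}\e\prod_{j=1}^k|\partial_{B_j}\Delta|,$$
where the sets $B_j$ are nonempty and may repeat. Keeping two factors in each product and using \eqref{local}, we get $\|b\|_\infty\le C\tau$. Since each tuple $(B_1,\dots,B_k)$ determines $S$, we also get
$$\|b\|_2^2\le C\sum_{k=2}^p\e\Big(\sum_{B\ne\emptyset}|\partial_B\Delta(X)|\,|\partial_B\Delta(X')|\Big)^k\le C\sum_{k=2}^p(\e W^k)^2 .$$
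Now $2(\e W^3)^2\le(\e W^2)^2+(\e W^4)^2$. So for $p\ge4$, \eqref{Wmom} gives $\|b\|_2^2\le C(N^2\tau^2+N^p\delta^2)$.

\emph{Step 2: the bias for $p=3$.} Here we must keep the signs of the leading terms. Let $M_1$ and $M_2$ be the maxima of $|\partial_B\Delta|$ over the sets $B\subseteq S$ with $|B|\ge1$ and $|B|\ge2$, respectively. By \eqref{taylor}, the families in \eqref{expand} contribute as follows, where $S=\{i,j,k\}$.
\begin{itemize}
\item The family $\{S\}$ gives $d_S+O(M_1|d_S|)$.
\item The family $\{\{i\},\{j,k\}\}$, and likewise its two relabelings, gives
$$e_i\,\partial_{jk}\Delta+O\big(M_1^2M_2+M_1|d_S|+|\partial_{jk}\Delta|(|\partial_{ij}\Delta|+|\partial_{ik}\Delta|)\big).$$
\item The family of the three singletons gives $e_ie_je_k+O(M_1^4+M_1^2M_2)$.
\item Any other family has at least three members, one of which has size at least $2$. It gives $O(M_1^2M_2)$.
\end{itemize}
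By \eqref{local}, $\e M_1^2\le C\tau$ and $\e M_1^4\le C\delta$. Also, $\sum_S\e M_2^2\le N\e W^2$ and $\sum_Sd_S^2\le\e W^2$. So the Cauchy-Schwarz inequality bounds the error terms by
\begin{align*}
\sum_S(\e M_1^4)^2&\le CN^3\delta^2,&\sum_S(\e M_1^2M_2)^2&\le CN^2\tau\delta,\\
\sum_S(\e M_1)^2d_S^2&\le CN\tau^2,&\sum_{i,j,k\text{ distinct}}(\e|\partial_{ij}\Delta\,\partial_{jk}\Delta|)^2&\le\sum_j(\e(De_j)^2)^2\le CN\tau^2 .
\end{align*}

For the two leading terms, we use the third bound in \eqref{guar}. Since $y^2\le\Psi(y)^{1/2}+\Psi(y)$,
$$\sum_{|B|=2}\|\e[e\,\partial_B\Delta]\|_2^2\le\e W^2\sup_{\|v\|_2=1}\e\langle v,e\rangle^2\le CN\tau\big(\sqrt{N\delta}+N\delta\big).$$
Next, by symmetry,
$$\sum_{i,j,k}(\e\,e_ie_je_k)^2=\e\langle e(X),e(X')\rangle^3\le2\,\e\big[|\langle e(X),e(X')\rangle|^3\,\one\{\|e(X)\|_2\le\|e(X')\|_2\}\big].$$
Condition on $X'$, and write $e(X')=sv$ with $\|v\|_2=1$ and $0\le s\le W(X')$. On the indicated event, $y:=|\langle v,e(X)\rangle|\le s$, and so $y^3\le\Psi(y)^{3/4}+s\Psi(y)$. By \eqref{guar} and \eqref{Wmom}, the last display is at most
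$$C(N\delta)^{3/4}\,\e W^3+CN\delta\,\e W^4\le C\big(N^{9/4}\delta^{3/2}+N^3\delta^2\big).$$
Finally, $\tau\le\sqrt\delta$ and $2N^{9/4}\delta^{3/2}\le N^{3/2}\delta+N^3\delta^2$. So all these bounds are at most $C(N^{3/2}\delta+N^3\delta^2)$.

\emph{Step 3: the covariance.} The matrix $\Gamma$ is positive semidefinite and is dominated by the matrix of second moments. Hence
$$\|\Gamma\|_F^2\le\sum_{S,S'}(\e\,\phi_S\phi_{S'})^2.$$
Fix $S$ and $S'$, put $V:=S\cup S'$, and fix $x_{V^c}$. As functions of $x_V$, write $\hat H=\sum_{B\subseteq V}c_B\chi_B$ and $\Delta=\sum_{B\subseteq V}d_B\chi_B$. Then
$$\Phi:=\e_H[\phi_S\phi_{S'}\mid X_{V^c}=x_{V^c}]$$
is a smooth function of the vector $z:=(c_B,d_B)_{B\ne\emptyset}$, whose entries lie in $[-2\lambda,2\lambda]$. Up to relabeling, this function depends only on $p$ and $|S\cap S'|$.

For $i\in S\triangle S'$, let $A_i$ be the set of the variables $d_B$ with $B\ni i$ and the variables $c_B$ with $B\ni i$, $|B|\ge2$. Suppose that all variables in $A_i$ vanish. Then under both conditional measures, $X_i$ is independent of the other spins in $V$ and has the same law $\nu$. The product $\phi_S\phi_{S'}$ depends on $x_i$ only through the factor $x_i/\nu(x_i)$, which has mean zero. So $\Phi=0$.

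For a set $F$ of variables, let $z^F$ be $z$ with the variables outside $F$ set to zero, and put
$$\Phi_F(z):=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\Phi(z^{F'}).$$
Then $\Phi=\sum_F\Phi_F$. By smoothness, $|\Phi_F|$ is at most $C$ times the product of the absolute values of the variables in $F$. By the previous paragraph, $\Phi_F=0$ unless $F$ meets every $A_i$.

Put $a_B:=\sum_{T\supseteq B}(|J_T|+|\hat J_T|)$. Then
$$|c_B|,|d_B|\le a_B,\qquad\sum_{B\ni i}a_B\le C,\qquad|d_{\{i\}}|\le|e_i(x)|+\sum_{\{i\}\subsetneq B\subseteq V}a_B .$$
Discarding bounded factors and averaging over $x$, we conclude that
\begin{equation}\label{cover}
|\e\,\phi_S\phi_{S'}|\le C\sum_{\mathcal B}\ \prod_{B\in\mathcal B}a_B\cdot\e\prod_{i\in K(\mathcal B)}|e_i| .
\end{equation}
Here $\mathcal B$ ranges over all families of subsets of $V$ of size at least $2$, and $K(\mathcal B)$ is the part of $S\triangle S'$ not covered by $\mathcal B$.

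We now square \eqref{cover} and sum over $S$ and $S'$. Up to relabeling of the spins, there are boundedly many patterns $(S,S',\mathcal B)$. Fix one of them, with $|S\cap S'|=s$ and $|K(\mathcal B)|=k$, and sum over the labels.
\begin{itemize}
\item The elements of $K(\mathcal B)$ contribute at most $\e(\sum_i|e_i(X)e_i(X')|)^k\le(\e W^k)^2$.
\item The elements of $S\cap S'$ contribute at most $N^s$.
\item The sets of $\mathcal B$ are then labeled one at a time. If a set contains an element that is already labeled, then the sum of $a_B^2$ over its new labels is at most $C$. Otherwise this sum is at most $CN$, and the set uses at least two new elements of $(S\triangle S')\setminus K(\mathcal B)$. The second case occurs at most $p-s-k/2$ times.
\end{itemize}
Therefore
$$\|\Gamma\|_F^2\le C\sum_{k=0}^{2p}N^{p-k/2}(\e W^k)^2 .$$
By \eqref{Wmom} and Jensen's inequality, the terms with $k\le4$ are at most $CN^p(N\delta)^{k/2}\le CN^p(1+N^2\delta^2)$. The terms with $k\ge4$ are at most $CN^{2p}\delta^2$. Hence $\|\Gamma\|_F^2\le CN^p(1+N^p\delta^2)$, as claimed. \qed

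\end{document}
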